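# A Short Convergence Proof of the S-Subgradient Projection Method for Nonconvex Split Feasibility Problems in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Postolache and Yao proved that the $S$-subgradient projection method converges for consistent split feasibility problems in finite dimensional spaces, when the constraints are given by continuous $S$-subdifferentiable functions and $\inf_k\lambda_k(2-\lambda_k)>0$. We give a short, self-contained proof of their theorem. It evaluates the inequality defining an $S$-subgradient at two points, and it uses no bound on subgradients, no Lipschitz estimate and no subdifferential calculus. The same argument covers all $\lambda_k\in[0,4]$ with $\sum_k\lambda_k(4-\lambda_k)=\infty$.

**Keywords:** split feasibility problem; $S$-subdifferential; subgradient projector; Fejér monotonicity

**MSC:** 47J25; 65K05; 90C26

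## 1. Introduction

Given sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $u$ with:

$$u\in C\quad\text{and}\quad Au\in Q.$$

For closed convex sets, Byrne [2] solved it by the CQ algorithm:

$$u_{k+1}=P_C\big(u_k-\rho_kA^*(I-P_Q)Au_k\big),\tag{1}$$

where $P_C$, $P_Q$ are the metric projections and $A^*$ is the transpose of $A$. When $C$ and $Q$ are level sets of convex functions $c$ and $q$, Yang [3] replaced them in (1) by half-spaces $C_k$ and $Q_k$ built from subgradients. López et al. [4] then made the stepsize independent of $\|A\|$ by choosing:

$$\rho_k=\frac{\lambda_kf_k(u_k)}{\|\nabla f_k(u_k)\|^2},\qquad f_k(u)=\frac12\|Au-P_{Q_k}(Au)\|^2,\qquad 0<\lambda_k<4.\tag{2}$$

Guo [5] expressed the method through subgradient projectors and extended it to $S$-subdifferentiable functions, which need not be convex. Building on this, Chen, Postolache and Yao [6, Theorem 1] proved convergence of the $S$-subgradient projection method, recalled in Section 3, for consistent problems under the condition:

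$$\inf_k\lambda_k(2-\lambda_k)>0.\tag{3}$$

Convergence proofs for such methods follow a pattern going back to Polyak [7] and to Censor and Lent [8]. One shows that the distance to each solution does not increase and that the steps tend to zero. One must then deduce that the constraint violations tend to zero. For the subgradient projector $G$ of a convex function $f$ at level $\xi$, with subgradient $s(x)$, the usual tool is the identity:

$$\max\{f(x)-\xi,0\}=\|s(x)\|\,\|x-Gx\|,\tag{4}$$

together with a bound on $\|s(x)\|$; see [9, Lemma 5.1] and [10, Example 2.10], and [11] for a nonconvex theory. In [6], the bound comes from a sum rule for the $S$-subdifferential and the local boundedness of subdifferentials of Lipschitz functions. The two constraints are treated there by different arguments.

In this paper, the bound on subgradients is removed from the proof. Reversing the step and applying the subgradient inequality gives:

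$$f(x)-\xi\le f(2x-Gx)-f(x),\tag{5}$$

in which one can pass to the limit by continuity alone. The analogue of (5) for $S$-subgradients is equally immediate, and it serves both constraints. We obtain the full theorem of [6], with a weaker condition in place of (3).

## 2. Preliminaries

Norms are Euclidean, so weak convergence and norm convergence coincide. For a nonempty set $S$, we write $d_S(u)=\inf_{v\in S}\|u-v\|$; this function is continuous. We also write $\operatorname{lev}_{\le\xi}f=\{u:f(u)\le\xi\}$.

**Definition 1** ([5]). *Let $f:\mathbb R^p\to\mathbb R$, $\emptyset\ne S\subseteq\mathbb R^p$ and $r>0$. The $S$-subdifferential $\partial_{S,r}f(u)$ consists of the vectors $s$, called $S$-subgradients, for which:*

$$\langle s,v-u\rangle+f(u)+\frac r2d_S^2(u)\le f(v)+\frac r2d_S^2(v),\qquad\forall v\in\mathbb R^p.\tag{6}$$

We need one lemma. Its first inequality is the classical one, and its second is the analogue of (5).

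**Lemma 1.** *Let $f,S,r$ be as above, with $\operatorname{lev}_{\le\xi}f\subseteq S$. Let $B$ be a $p\times n$ matrix, let $w\in\mathbb R^n$ satisfy $f(Bw)\le\xi$, and put $F(y)=f(By)+\frac r2d_S^2(By)$. For $x\in\mathbb R^n$ and $s\in\partial_{S,r}f(Bx)$, the step:*

$$z=\begin{cases}\dfrac{f(Bx)-\xi}{\|B^*s\|^2}\,B^*s,&f(Bx)>\xi,\\[2mm]0,&f(Bx)\le\xi,\end{cases}$$

*is well defined and satisfies:*

$$\|x-tz-w\|^2\le\|x-w\|^2-t(2-t)\|z\|^2,\qquad\forall t\ge0,\tag{7}$$

$$f(Bx)-\xi\le F(x+z)-F(x).\tag{8}$$

**Proof.** Put $e=f(Bx)-\xi$. If $e\le0$, then $z=0$ and both claims are trivial. Let $e>0$. By (6),

$$\langle B^*s,y-x\rangle\le F(y)-F(x),\qquad\forall y\in\mathbb R^n.$$

First take $y=w$. Since $Bw\in S$, we have $F(w)=f(Bw)\le\xi$, while $F(x)\ge f(Bx)$. Hence $\langle B^*s,x-w\rangle\ge e>0$. Thus $B^*s\ne0$ and:

$$\langle z,x-w\rangle\ge\frac{e^2}{\|B^*s\|^2}=\|z\|^2.$$

Expanding $\|(x-w)-tz\|^2$ gives (7).

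Next take $y=x+z$. Since $\langle B^*s,z\rangle=e$, this gives (8). □

## 3. Nonconvex Split Feasibility Problem

Let $\xi\in\mathbb R$, $c:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^m\to\mathbb R$, and put $C_\xi=\operatorname{lev}_{\le\xi}c$ and $Q_\xi=\operatorname{lev}_{\le\xi}q$. Our hypotheses are:

- **(A1)** $c$ and $q$ are continuous.
- **(A2)** The solution set $\Gamma=\{u\in C_\xi:Au\in Q_\xi\}$ is nonempty.
- **(A3)** There are sets $U\supseteq C_\xi$, $V\supseteq Q_\xi$ and constants $r_c,r_q>0$ such that $\partial_{U,r_c}c(u)\neq\emptyset$ for all $u\in\mathbb R^n$ and $\partial_{V,r_q}q(v)\ne\emptyset$ for all $v\in\mathbb R^m$.

All of these are contained in assumptions (1)–(7) of [6]. That paper also assumes that $\xi>0$, that $U,V$ are closed and convex, and that $c,q$ are locally Lipschitz. We do not use these further conditions.

We now recall the method. For any selection $s_c(u)\in\partial_{U,r_c}c(u)$, the $S$-subgradient projector of $c$ is:

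$$G_{U,c^\xi}(u)=\begin{cases}u-\dfrac{c(u)-\xi}{\|s_c(u)\|^2}\,s_c(u),&u\notin C_\xi,\\[2mm]u,&u\in C_\xi.\end{cases}$$

Given $u_k$, choose any $\varphi_k\in\partial_{V,r_q}q(Au_k)$ and set:

$$Q_{k,\xi}=\{v\in\mathbb R^m:q(Au_k)+\langle\varphi_k,v-Au_k\rangle\le\xi\},$$

$$f_k(u)=\frac12\|Au-P_{Q_{k,\xi}}(Au)\|^2,\qquad\nabla f_k(u)=A^*\big(Au-P_{Q_{k,\xi}}(Au)\big).$$

Starting from any $u_1\in\mathbb R^n$, the $S$-subgradient projection method is:

$$u_{k+1}=G_{U,c^\xi}(v_k),\qquad v_k=\begin{cases}u_k-\dfrac{\lambda_kf_k(u_k)}{\|\nabla f_k(u_k)\|^2}\,\nabla f_k(u_k),&Au_k\notin Q_{k,\xi},\\[2mm]u_k,&Au_k\in Q_{k,\xi}.\end{cases}\tag{9}$$

This is iteration (16) of [6], where $v_k$ is denoted by $R_{\lambda_k,f_k^0}(u_k)$.

**Theorem 1.** *Let (A1)–(A3) hold. Suppose that $\inf_k\lambda_k(2-\lambda_k)>0$ or, more generally, that:*

$$0\le\lambda_k\le4\ \text{ for all }k\quad\text{and}\quad\sum_{k=1}^\infty\lambda_k(4-\lambda_k)=\infty.\tag{10}$$

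*Then the sequence $\{u_k\}$ in (9) is well defined and converges to a point $\tilde u$ with $\tilde u\in C_\xi$ and $A\tilde u\in Q_\xi$.*

**Proof.** Let $a_k$ be the step of Lemma 1 for $(f,S,r,B,x,s)=(q,V,r_q,A,u_k,\varphi_k)$, and put $e_k=q(Au_k)-\xi$. If $e_k\le0$, then $Au_k\in Q_{k,\xi}$ and $a_k=0$. If $e_k>0$, then $A^*\varphi_k\ne0$ by the lemma, and projecting onto the half-space $Q_{k,\xi}$ gives $Au_k-P_{Q_{k,\xi}}(Au_k)=e_k\varphi_k/\|\varphi_k\|^2$. Therefore:

$$f_k(u_k)=\frac{e_k^2}{2\|\varphi_k\|^2},\qquad\nabla f_k(u_k)=\frac{e_kA^*\varphi_k}{\|\varphi_k\|^2}\ne0,\qquad\frac{f_k(u_k)\nabla f_k(u_k)}{\|\nabla f_k(u_k)\|^2}=\frac{a_k}2.$$

In both cases, (9) is well defined and reads:

$$v_k=u_k-\frac{\lambda_k}2a_k,\qquad u_{k+1}=v_k-b_k,\tag{11}$$

where $b_k$ is the step of Lemma 1 for $(c,U,r_c,I,v_k,s_c(v_k))$.

Apply (7) to these two steps, with $t=\lambda_k/2$ and $t=1$. For every $w\in\Gamma$, we get:

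$$\|u_{k+1}-w\|^2\le\|u_k-w\|^2-\frac{\lambda_k(4-\lambda_k)}4\|a_k\|^2-\|b_k\|^2.\tag{12}$$

Summing over $k$ and using (10) shows that $\{u_k\}$ is bounded, $b_k\to0$ and $\liminf_k\|a_k\|=0$. Choose a subsequence along which $a_k\to0$ and $u_k$ converges, say to $\tilde u$. By (11), $v_k\to\tilde u$ along it as well.

Let $F_q$ and $F_c$ be the functions $F$ in the two uses of Lemma 1. By (8),

$$q(Au_k)-\xi\le F_q(u_k+a_k)-F_q(u_k),\qquad c(v_k)-\xi\le F_c(v_k+b_k)-F_c(v_k).\tag{13}$$

All functions here are continuous, so passing to the limit along the subsequence gives $q(A\tilde u)\le\xi$ and $c(\tilde u)\le\xi$. Thus $\tilde u\in\Gamma$. By (12) with $w=\tilde u$, the sequence $\|u_k-\tilde u\|$ is nonincreasing. It has a subsequence tending to zero, and hence $u_k\to\tilde u$. □

**Remark 1.** Beyond Definition 1, the proof uses only the formula for the projection onto a half-space, continuity and the Bolzano–Weierstrass theorem. It dispenses with the following ingredients of the proof in [6]:

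1. The sum rule for the $S$-subdifferential [6, Lemma 2].
2. The local boundedness of the subdifferentials of $c$ and $q$.
3. The convexity of $f_k$ and the Lipschitz continuity of $\nabla f_k$.
4. The three separate bounds on $\nabla f_k(u_k)$, $\varphi_k$ and $s_c(v_k)$.

The two feasibility arguments of [6] become the single line (13). The nonvanishing of $S$-subgradients, quoted in [6, Lemma 1], is proved within Lemma 1 above.

One could also shorten [6] with known tools, by reducing the method to (11) and following the cyclic subgradient projection arguments of [8,11]. That route still uses (4), so it still has to prove or quote a bound on subgradients. Here that stage is replaced by the substitution $y=x+z$.

**Remark 2.** Several ingredients are due to others. Inequality (7) and the closing Fejér argument are classical [7,8,12]. The half-space property behind (7) is the zero-convexity of Censor and Reem [11]. For convex $q$, the cancellation leading to (11) says that the stepsize (2) produces a relaxed subgradient projection for $q\circ A$; compare Cegielski et al. [13, Lemma 2.14].

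Evaluating the subgradient inequality in the direction of the subgradient is the standard way to bound subgradients; compare [12, Proposition 7.8]. Replacing such bounds by a modulus of continuity is familiar from the analysis of the normalized subgradient method, which goes back to Shor; see [14,15]. What we add is the use of the reversed step as the test point, which makes the feasibility of the limit a direct consequence of continuity. We do not know of an earlier proof that uses (8) in this way.

**Remark 3.** Formula (14) of [6] writes the method as $u_{k+1}=P_{C_{k,\xi}}(v_k)$, where:

$$C_{k,\xi}=\{u:c(u_k)+\langle\phi_k,u-u_k\rangle\le\xi\},\qquad\phi_k\in\partial_{U,r_c}c(u_k).$$

This linearizes $c$ at $u_k$ instead of $v_k$, so in general it differs from (9). Theorem 1 holds for this iteration too.

Indeed, put $b_k=v_k-u_{k+1}$. By (6), every $w\in\Gamma$ lies in the closed convex set $C_{k,\xi}$. Hence $\|u_{k+1}-w\|^2\le\|v_k-w\|^2-\|b_k\|^2$, and (12) remains true. Since $u_{k+1}\in C_{k,\xi}$, (6) also gives:

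$$c(u_k)-\xi\le\langle\phi_k,u_k-u_{k+1}\rangle\le F_c(2u_k-u_{k+1})-F_c(u_k).$$

Both $u_k$ and $u_{k+1}$ tend to $\tilde u$ along the chosen subsequence, so this inequality can replace the second one in (13). The rest of the proof is unchanged.

## 4. Conclusions

We have reproved the finite dimensional convergence theorem of Chen, Postolache and Yao from two instances of the $S$-subgradient inequality. Evaluated at a solution, the inequality gives Fejér monotonicity. Evaluated at the reversed step, it gives feasibility of the limit. Under (A1)–(A3), the same proof allows all parameters $\lambda_k\in[0,4]$ with $\sum_k\lambda_k(4-\lambda_k)=\infty$. The argument extracts a norm convergent subsequence, and we make no claim about infinite dimensional spaces.
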